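\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage[authoryear]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ent}{\mathsf{h}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\hm}{\widehat m}
\newcommand{\hphi}{\widehat\phi}
\DeclareMathOperator{\tr}{tr}
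\DeclareMathOperator{\dive}{div}

\title{A Note on the Sharp Sample Complexity of\\ Shapley Value Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{wang2023note} show that $O(N\eps^{-2}\log N\log(N/\delta))$ evaluations of a $[0,1]$-valued utility suffice to estimate the Shapley value (SV) of $N$ data points to $\ell_2$-error $\eps$ with probability $1-\delta$. Later work lowers this to $O(N\eps^{-2}\log(1/\delta))$. We determine the optimal number of evaluations, over all adaptive randomized algorithms, with its constants. For every fixed $\eps\le1$, and $\delta\le1/2$ with $\log(1/\delta)=o(N)$, it is
\[
N\Big(\frac{\pi^2}{4\eps^2}-\frac{\pi}{\eps}+\vartheta\Big)
\quad\text{with}\quad \tfrac12-o(1)\le\vartheta\le2+o(1).
\]
Above this window a non-adaptive, closed-form estimator fails with exponentially small probability. Below it, the worst-case success probability of every algorithm tends to zero. For $\eps\to0$ we also find the exact leading constant when $\delta$ is much smaller and when the budget is exponential in $N$.
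\end{abstract}

\section{Introduction}

Data valuation asks how much each training point contributes to a learned model. The Shapley value (SV) is a standard answer \citep{ghorbani2019data,jia2019towards}. It averages over exponentially many subsets of the data, and evaluating one subset means training one model. The cost of an SV estimator is therefore measured by its number of evaluations.

For $\ell_2$-error $\eps$ and failure probability $\delta$, permutation sampling \citep{castro2009polynomial} uses $O(N^2\eps^{-2}\log(N/\delta))$ evaluations. The Group Testing-based estimator of \citet{jia2019towards}, as refined by \citet{wang2023note}, uses $O(N\eps^{-2}\log N\log(N/\delta))$. \citet{li2024one} remove the factor $\log N$. The best bound we know of in the literature is $O(N\eps^{-2}\log(1/\delta))$, due to \citet{li2026adalina}. Wang and Jia stress that the constants matter too, because they set the width of confidence regions. None of these works says how far the constants can be reduced.

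This note answers that question. For fixed $\eps$ and large $N$, we locate the optimal cost to within $3/2$ evaluations per data point (Theorem~\ref{thm:main}). This identifies the leading term $\pi^2N/(4\eps^2)$ and the second-order term $-\pi N/\eps$. For $\eps\to0$ we identify the exact dependence on $\delta$, which is that of a chi-square quantile (Theorem~\ref{thm:conf}). For the mean squared error with noisy evaluations, we prove two-sided bounds at every $N\ge3$ (Theorem~\ref{thm:finite}). All lower bounds allow adaptive, biased and computationally unbounded algorithms.

We also return to the question of sample reuse raised by \citet{wang2023note}. The Banzhaf value admits maximal sample reuse, and we show that at high accuracy and subexponential budget the SV costs exactly $\pi^2/4$ times as much.

\section{Background}

\paragraph{Data Valuation.}
Let $\I=\{1,\dots,N\}$ index the training points, with $N\ge3$. A utility function $U$ assigns a score $U(S)\in[0,1]$ to each $S\subseteq\I$, for instance the test accuracy of a model trained on $S$. We assume nothing else about $U$. An algorithm learns about $U$ only by evaluating it, and may choose each subset using random coins and all earlier answers.

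\paragraph{The Shapley Value.}
The SV \citep{shapley1953value} is the vector $\phi\in\R^N$ with entries
\begin{equation}\label{eq:sv}
\phi_i=\frac1N\sum_{S\subseteq\I\setminus\{i\}}\binom{N-1}{|S|}^{-1}\big[U(S\cup\{i\})-U(S)\big].
\end{equation}
Its entries sum to $U(\I)-U(\emptyset)$. After two evaluations, it remains to estimate the component of $\phi$ in $\HH=\{v\in\R^N:\sum_iv_i=0\}$, a space of dimension $d:=N-1$. Matrices below act on $\HH$, with identity $I$. Norms are Euclidean for vectors and spectral for matrices, and logarithms are natural.

\section{Sharp Analysis of the Sample Complexity}

\begin{definition}
An estimator $\hphi$ is an $(\eps,\delta)$-approximation if $\Pr[\norm{\hphi-\phi}\le\eps]\ge1-\delta$ for every utility function $U$. The sample complexity $Q(N,\eps,\delta)$ is the least $T$ for which some $(\eps,\delta)$-approximation always makes at most $T$ evaluations.
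\end{definition}

We first write the SV as the mean of a random vector. Let $f=2U-1\in[-1,1]$. For a set $S$ of size $k\in\{1,\dots,N-1\}$ with indicator vector $\one_S$, put
\[
x_S=\sqrt{\frac{Nd}{k(N-k)}}\Big(\one_S-\frac kN\one\Big)\in\HH,
\qquad
w_k=\frac12\sqrt{\frac{N}{d\,k(N-k)}}.
\]
For a nonempty set of sizes $K\subseteq\{1,\dots,N-1\}$, let $W_K=\sum_{k\in K}w_k$. The distribution $\mu_K$ picks $k\in K$ with probability $w_k/W_K$ and then a uniform subset of size $k$. Define
\[
m_K=\E_{S\sim\mu_K}[f(S)x_S].
\]
For $0\le\eta<1/2$, let $K_\eta$ consist of the sizes $k\in\{1,\dots,N-1\}$ with $\eta N\le k\le(1-\eta)N$. We write $W_\eta,\mu_\eta,m_\eta$ when $K=K_\eta$.

\begin{lemma}\label{lem:rep}
Let $x=x_S$ with $S\sim\mu_K$.
\begin{enumerate}
\item[(a)] $\norm{x}^2=d$, $\E x=0$, $\E xx^\top=I$, and $\norm{m_K}\le1$.
\item[(b)] For any partition $\mathcal P$ of $\{1,\dots,N-1\}$, we have $\phi=\frac{U(\I)-U(\emptyset)}{N}\one+\sum_{K\in\mathcal P}W_Km_K$.
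\item[(c)] $W_0<\pi/2$. For fixed $\eta\in[0,1/2)$, $W_\eta\to\arcsin(1-2\eta)$ as $N\to\infty$.
\item[(d)] If $K=K_\eta$ with $\eta>0$, then $\E e^{\ip vx}\le e^{\norm v^2/(2\eta)}$ for all $v\in\HH$.
\end{enumerate}
\end{lemma}

This representation is known. The distribution $\mu_0$ is used by \citet{li2024one}, \citet{chen2025unified} and \citet{li2026adalina}. The last paper shows that $\mu_0$ optimizes its upper bound within a family of unbiased averages. Applied to $U-1/2$, its variance formula bounds the mean squared error of such an average by $\pi^2N/(4T)$, and its tail bound gives
\begin{equation}\label{eq:prior}
Q(N,\eps,\delta)\le(\pi^2+o(1))\,\frac{N}{\eps^2}\log\frac2\delta .
\end{equation}
Combining the representation with the mean estimator of \citet{lugosi2019sub} immediately gives the order $(N+\log(1/\delta))/\eps^2$, with a large constant. Utility-dependent guarantees are proved by \citet{musco2025provably}, \citet{chen2025unified} and \citet{liu2026first}, and lower bounds for exact computation by \citet{uribarri2026price}. Our main result is a two-sided bound on $Q$ itself. The proofs of the lemma and of all theorems are in the Appendix.

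\begin{theorem}\label{thm:main}
Fix $\eps\in(0,1]$ and $\alpha>0$, and let $a=\pi/(2\eps)$.
\begin{enumerate}
\item[(i)] If $\alpha>(a-1)^2+1$, there is $c_0>0$ such that, for all large $N$, Algorithm~\ref{alg} with suitable parameters is an $(\eps,e^{-c_0N})$-approximation using at most $\alpha N$ evaluations.
\item[(ii)] If $\alpha<(a-1)^2-\frac12$, then for every algorithm using at most $\alpha N$ evaluations there is a $\{0,1\}$-valued utility on which $\Pr[\norm{\hphi-\phi}\le\eps]=o(1)$ as $N\to\infty$. The $o(1)$ is uniform over algorithms.
\end{enumerate}
Consequently, if $\delta=\delta_N$ is bounded away from $1$ and $\log(1/\delta)=o(N)$, then
\[
\frac{\pi^2}{4\eps^2}-\frac\pi\eps+\frac12
\;\le\;\liminf_{N\to\infty}\frac{Q(N,\eps,\delta)}N
\;\le\;\limsup_{N\to\infty}\frac{Q(N,\eps,\delta)}N
\;\le\;\frac{\pi^2}{4\eps^2}-\frac\pi\eps+2 .
\]
\end{theorem}

Take $\eps=0.1$ and $\delta=0.01$. Per data point, the bound of \citet{wang2023note} grows like $\log^2N$, and \eqref{eq:prior} is about $5229$. For large $N$, Theorem~\ref{thm:main} places the optimum between $215.8$ and $217.4$.

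The next theorem gives the leading term at higher confidence and accuracy. For $u\ge d$ let
\[
\Psi(u)=\tfrac12\big(u-d-d\log(u/d)\big),
\]
and let $\Lambda\ge d$ solve $\Psi(\Lambda)=\log(1/\delta)$. This is the Chernoff estimate of the upper $\delta$-quantile of $\chi^2_d$. Thus $\Lambda\sim N$ if $\log(1/\delta)=o(N)$, and $\Lambda\sim2\log(1/\delta)$ if $\log(1/\delta)/N\to\infty$. Let $\ent(p)=-p\log p-(1-p)\log(1-p)$.

\begin{theorem}\label{thm:conf}
Let $N\to\infty$, $\eps=\eps_N\to0$ and $\delta=\delta_N\in(0,1/2]$. Suppose that $N^{-1}\log(\Lambda/\eps^2)\to\ent(p)$ for some $p\in[0,1/2)$. Then
\[
Q(N,\eps,\delta)=(1+o(1))\,\arcsin^2(1-2p)\,\frac{\Lambda}{\eps^2}.
\]
In particular, $Q(N,\eps,\delta)\sim\pi^2\Lambda/(4\eps^2)$ whenever $\Lambda/\eps^2=e^{o(N)}$.
\end{theorem}

The constant is smaller for $p>0$ because the budget then suffices to enumerate the subsets whose size is below about $pN$ or above about $(1-p)N$.

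\section{Improved Algorithm Design}

Draw $S_1,\dots,S_T$ independently from $\mu_\eta$. Write $x_t=x_{S_t}$, $f_t=f(S_t)$, $Y_t=f_tx_t$ and $m=m_\eta$. The average $\bar Y$ of the $Y_t$ estimates $m$ with mean squared error at most $d/T$. Reaching the second-order term takes two changes, one of which helps when $\norm m$ is large and the other when it is small.

\paragraph{A control variate from the same samples.}
The matrices $A_t=x_tx_t^\top-I$ have mean zero, and subtracting $A_tm$ from $Y_t$ would lower the variance bound from $d$ to $d(1-\norm m^2)$. Since $m$ is unknown, we replace it by the average of the other $T-1$ samples. This is a leave-one-out form of regression adjustment, which \citet{witter2025regression} and \citet{liu2026first} develop for the SV.

\paragraph{Shrinkage.}
Multiplying the estimate by $c<1$ lowers the variance and adds the squared bias $(1-c)^2\norm m^2$. We choose $c$ so that the two terms in $\norm m^2$ cancel. For a scalar mean this device is due to \citet{hodges1950some}; see \citet{mathe1995optimal} for Monte Carlo integration. In our vector problem, the control variate supplies the negative term that makes the cancellation useful.

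\begin{algorithm}[t]
\SetKwInOut{Input}{input}
\SetKwInOut{Output}{output}
\Input{Utility $U$, budget $T\ge d$, size cutoff $\eta\in[0,1/2)$, weight $\lambda\in[0,1]$.}
\Output{An estimate $\hphi\in\R^N$.}
\For{$t=1$ \KwTo $T$}{
Draw $S_t\sim\mu_\eta$, and set $x_t\leftarrow x_{S_t}$ and $f_t\leftarrow2U(S_t)-1$\;
}
$\bar Y\leftarrow\frac1T\sum_tf_tx_t$\;
$R\leftarrow\frac1{T-1}\big(\sum_t\ip{x_t}{\bar Y}x_t-(T+d-1)\bar Y\big)$\;
$c\leftarrow\big(1+\sqrt{\lambda(2-\lambda)d/T}\,\big)^{-1}$\;
$\hm\leftarrow c\,(\bar Y-\lambda R)$\;
$\hphi\leftarrow\frac{U(\I)-U(\emptyset)}N\one+W_\eta\hm$\;
\caption{Shrinkage SV Estimation.}\label{alg}
\end{algorithm}

Algorithm~\ref{alg} makes $T+2$ evaluations and $O(NT)$ arithmetic operations. Its mean squared error can be bounded at every $N$, even when training is stochastic. In the \emph{noisy model}, $U(\emptyset)$ and $U(\I)$ are given, and evaluating any other $S$ returns a fresh draw from a distribution on $[0,1]$ with mean $U(S)$. Exact evaluation is a special case. Theorems~\ref{thm:main} and~\ref{thm:conf} concern exact evaluation, and only the following theorem uses noise.

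\begin{theorem}\label{thm:finite}
Let $N\ge3$, $0<\eps\le W_0$ and $a_N=W_0/\eps$. Consider the requirement that $\E\norm{\hphi-\phi}^2\le\eps^2$ on every instance of the noisy model.
\begin{enumerate}
\item[(i)] Algorithm~\ref{alg} with $\eta=0$ and $\lambda=1-1/a_N$ meets it if $T\ge d\big((a_N-1)^2+2\big)$.
\item[(ii)] Any algorithm that meets it with at most $T$ evaluations has $T\ge d\big((a_N-1)^2-\frac12\big)$.
\item[(iii)] If that algorithm is also unbiased on every instance, then $T\ge d\,a_N^2$.
\end{enumerate}
\end{theorem}

Part (iii) shows that, in this model, the second-order saving is available only to biased estimators.

\begin{remark}
An explicit confidence radius with the optimal leading constant follows from the inequality of \citet{bousquet2002bennett}. It states that the norm $Z$ of a sum of $T$ i.i.d.\ centered vectors, of norm at most $B$ and covariance at most $I$, exceeds $\E Z+\sqrt{2\ell(T+2B\,\E Z)}+B\ell/3$ with probability at most $e^{-\ell}$. Take $\eta=\lambda=0$, $B=\sqrt d+1$ and $\ell=\log(1/\delta)$. Then, with probability at least $1-\delta$,
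\[
\norm{\hphi-\phi}\le\frac{\pi}{2T}\Big(\sqrt{Td}+\sqrt{2\ell\big(T+2B\sqrt{Td}\big)}+B\ell/3\Big).
\]
For $T\ge d$ and $\ell=o(\sqrt N)$, the right side is $(1+o(1))\frac\pi2\sqrt{N/T}$.
\end{remark}

\section{Sample Reuse and the Banzhaf Value}

\citet{wang2023note} observe that only a $\Theta(1/\log N)$ fraction of the group testing samples affects a given estimated difference. In Algorithm~\ref{alg} no coordinate of $x_S$ vanishes, so every sample enters every coordinate. Its weights depend on $|S|$ as well as on membership, which is why the impossibility result of \citet{wang2023banzhaf} for membership-only estimators does not apply.

A natural benchmark is the Banzhaf value, whose $i$th entry is $\E[U(S)\mid i\in S]-\E[U(S)\mid i\notin S]$ for uniform $S\subseteq\I$. For this value a membership-only estimator does achieve maximal sample reuse \citep{wang2023banzhaf}. Let $Q_B$ be its sample complexity.

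\begin{corollary}
The bounds of Theorem~\ref{thm:main}(i) and (ii) hold for the Banzhaf value with $a=1/\eps$. Under the assumptions of Theorem~\ref{thm:conf} with $p=0$, we have $Q_B\sim\Lambda/\eps^2$, and hence $Q/Q_B\to\pi^2/4$.
\end{corollary}

\begin{proof}
The Banzhaf value is $\E[f(S)x_S]$ with $S$ uniform and $x_S=2\cdot\one_S-\one$. This $x_S$ satisfies Lemma~\ref{lem:rep}(a) on $\HH=\R^N$ with $d=N$, and $\E e^{\ip vx}\le e^{\norm v^2/2}$. The proofs therefore apply with $W=1$ and output $\hm$, with no omitted sizes, and with $\sigma^2=N2^{-N}$ in Lemma~\ref{lem:red}. Replacing $d=N-1$ by $N$ changes $\Lambda$ by a factor $1+o(1)$.
\end{proof}

\section{Conclusion}

We determined the first two terms of the sample complexity of SV estimation for bounded utilities, and the leading term at very high confidence and accuracy. Two limitations remain. The constant term in Theorem~\ref{thm:main} is only located in $[1/2,2]$, and the two-sided high-probability results are asymptotic in $N$. At fixed accuracy and confidence, saving more than $(3/2+o(1))N$ further evaluations requires assumptions on the utility beyond boundedness.

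\newpage
\appendix
\section{Proofs}

We prove Theorem~\ref{thm:finite} before Theorem~\ref{thm:main}, which reuses its calculations. The letter $C$ denotes constants that depend at most on $\eta$ and may change from line to line.

\subsection{Proof for Lemma \ref{lem:rep}}

Let $\E_k$ denote the average over subsets of size $k$.

(a) The norm follows from $\norm{\one_S-\frac kN\one}^2=k(N-k)/N$, and $\E_kx=0$ by symmetry. As an $N\times N$ matrix, $\E_kxx^\top$ is invariant under permutations, annihilates $\one$ and has trace $d$. It is therefore the projection onto $\HH$. For a unit vector $v\in\HH$, Cauchy--Schwarz gives $\ip v{m_K}=\E[f\ip vx]\le1$.

(b) In \eqref{eq:sv}, the coefficients of $U(\I)$ and $U(\emptyset)$ are $1/N$ and $-1/N$. For $|S|=k\in\{1,\dots,N-1\}$, the coefficient of $U(S)$ is $\binom Nk^{-1}/k$ if $i\in S$, and $-\binom Nk^{-1}/(N-k)$ otherwise. These are the entries of $2w_k\binom Nk^{-1}x_S$. So size $k$ contributes $2w_k\E_k[Ux]=w_k\E_k[fx]$.

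(c) Apart from the factor $\sqrt{N/d}$, $W_\eta$ is a Riemann sum for
\[
\frac12\int_\eta^{1-\eta}\frac{dt}{\sqrt{t(1-t)}}=\arcsin(1-2\eta).
\]
This gives the limit for $\eta>0$. The integrand is convex, so the midpoint rule gives $W_0\le\sqrt{N/d}\,\arcsin(1-1/N)\le\frac\pi2\sqrt{d/N}$. Together with $W_0\ge W_\eta$, this gives $W_0\to\pi/2$.

(d) The coordinates of $\one_S$ for a uniform $k$-set are negatively associated. In particular, the mean of a product of nonnegative functions of distinct coordinates, all increasing or all decreasing, is at most the product of their means \citep{joag1983negative}. With Hoeffding's lemma, this gives $\E_k\exp(2\ip{v'}{\one_S-\frac kN\one})\le e^{\norm{v'}^2/2}$ whenever the entries of $v'$ have one sign. Splitting $v$ by sign and applying Cauchy--Schwarz gives $\E_k\exp\ip v{\one_S-\frac kN\one}\le e^{\norm v^2/4}$. Finally, $Nd/(k(N-k))\le2/\eta$ for $k\in K_\eta$. \qed

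\subsection{Proof for Theorem \ref{thm:finite}}

\paragraph{Upper bound.}
Let $\rho=\ip{x_1}{x_2}$ for two independent samples from $\mu_\eta$, and put
\[
\kappa=1+\min\Big\{1,\frac{\E|\rho|^3}{d(d-1)}\Big\}\in[1,2].
\]
Part (i) follows from Lemma~\ref{lem:rep}(b) and the next lemma, with $\eta=0$ and $b=a_N$.

\begin{lemma}\label{lem:mse}
Let $b\ge1$, $\lambda=1-1/b$ and $T\ge d((b-1)^2+\kappa)$. With exact or noisy evaluations, Algorithm~\ref{alg} satisfies $\E\norm{\hm-m}^2\le b^{-2}$, where $m=m_\eta$.
\end{lemma}

\begin{proof}
Lemma~\ref{lem:rep}(a) gives $\E A_t=0$, $\E A_t^2=(d-1)I$ and $A_tY_t=(d-1)Y_t$. The last identity shows that
\[
R=\frac1{T(T-1)}\sum_{j\ne t}A_jY_t .
\]
Put $H_{jt}=A_j(Y_t-m)$ and $D=\frac1{T(T-1)}\sum_{j\ne t}H_{jt}$. Then
\begin{equation}\label{eq:dec}
\hm-m=-(1-c)m+\frac cT\sum_t(Y_t-m-\lambda A_tm)-c\lambda D .
\end{equation}
The middle term is centered, and each $H_{jt}$ has conditional mean zero given any one sample. So the three terms are orthogonal in $L^2$.

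Let $r=\norm m$ and $\beta=\sqrt{\lambda(2-\lambda)}=\sqrt{1-b^{-2}}$. Since $\E\ip{Y_t}{A_tm}=\E\norm{A_tm}^2=(d-1)r^2$,
\[
\E\norm{Y_t-m-\lambda A_tm}^2=d\,\E f_t^2-r^2-\beta^2(d-1)r^2\le d(1-\beta^2r^2).
\]
The terms $H_{jt}$ and $H_{j't'}$ are orthogonal unless $\{j,t\}=\{j',t'\}$. Hence
\[
\E\norm D^2=\frac{\E\norm{H_{12}}^2+\E\ip{H_{12}}{H_{21}}}{T(T-1)}.
\]
We have $\E\norm{H_{12}}^2=(d-1)\E\norm{Y_2-m}^2\le d(d-1)$. By Cauchy--Schwarz the cross term is also at most $d(d-1)$. Moreover, its parts involving $m$ vanish because $\E A_t=0$, so
\[
\E\ip{H_{12}}{H_{21}}
=\E\big[f_1f_2\ip{\rho x_1-x_2}{\rho x_2-x_1}\big]
=\E[f_1f_2\rho^3]-(2d-1)r^2\le\E|\rho|^3 .
\]
With $\alpha=T/d\ge1$, we get $\E\norm D^2\le\kappa\frac{d(d-1)}{T(T-1)}\le\kappa/\alpha^2$.

The choice $c=\sqrt\alpha/(\sqrt\alpha+\beta)$ gives $(1-c)^2=c^2\beta^2/\alpha$. By \eqref{eq:dec},
\[
\E\norm{\hm-m}^2\le(1-c)^2r^2+\frac{c^2}\alpha\Big(1-\beta^2r^2+\frac{\kappa\lambda^2}\alpha\Big)
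=\frac{1+\kappa\lambda^2/\alpha}{(\sqrt\alpha+\beta)^2}.
\]
The right side decreases in $\alpha$, so it suffices to treat $\alpha=n^2+\kappa$ with $n=b-1$. Since $n^2+1\le b^2$, we have $\alpha\beta^2\ge(n^2+1)(1-b^{-2})\ge n^2$ and $\alpha\le\kappa^2b^2$. Therefore
\[
(\sqrt\alpha+\beta)^2\ge b^2+\kappa-b^{-2}\ge b^2+\kappa-\frac{\kappa^2}\alpha=b^2\Big(1+\frac{\kappa\lambda^2}\alpha\Big).\qedhere
\]
\end{proof}

\paragraph{The sign model.}
All our lower bounds use the following experiment. Fix $\eta$, a smooth function $g:\R\to(-1,1)$ and a centered Gaussian prior for $\theta\in\HH$. At step $t=1,\dots,T$, a deterministic algorithm picks $x_t=x_{S_t}$ with $|S_t|\in K_\eta$. It receives $y_t\in\{-1,1\}$ whose mean, given $\theta$ and the past, is $g(\ip\theta{x_t})$. It then outputs an estimate $\hm\in\HH$ of
\[
\bar m(\theta)=\E_{\mu_\eta}\big[g(\ip\theta x)\,x\big].
\]
The queries and the output are functions of $y=(y_1,\dots,y_T)$. The joint density $p(\theta,y)$ is the prior density times $\prod_t\frac12(1+y_tg(\ip\theta{x_t}))$. We have $\norm{\bar m(\theta)}\le1$, and the Jacobian of $\bar m$ is $J(\theta)=\E_{\mu_\eta}[g'(\ip\theta x)xx^\top]$.

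\paragraph{Lower bound.}
We use the integration by parts behind the van Trees inequality \citep{gill1995applications}, with the classical variance-stabilizing parametrization of a coin. For $\omega\in(0,1)$ and $s>0$, take
\begin{equation}\label{eq:sine}
g(u)=\omega\sin u,\qquad\theta\sim\NN(0,\tfrac sdI).
\end{equation}
With $u_t=\ip\theta{x_t}$, the score $\nabla_\theta\log p$ equals $M_T$, where
\[
M_t=-\frac ds\theta+\sum_{j\le t}\xi_jx_j,\qquad
\xi_t=\frac{y_t\,\omega\cos u_t}{1+y_t\,\omega\sin u_t}.
\]
We have $|\xi_t|\le1/(1-\omega)$. Given $\theta,y_1,\dots,y_{t-1}$, the variable $\xi_t$ has mean $0$ and second moment $\omega^2\cos^2u_t/(1-\omega^2\sin^2u_t)\le1$, whichever set is queried. Also, $\ip\theta x\sim\NN(0,s)$ for each fixed $x=x_S$. Hence
\begin{equation}\label{eq:mom}
\E\norm{M_T}^2\le\frac{d^2}s+Td,\qquad
\tr J(\theta)=d\,\omega\,\E_{\mu_\eta}\cos\ip\theta x,\qquad
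\E\tr J=d\,\omega e^{-s/2}.
\end{equation}
Let $v(\theta,y)\in\HH$ be smooth in $\theta$, bounded, and have bounded derivative. Integrating by parts for each $y$ gives
\begin{equation}\label{eq:ibp}
\E\dive_\theta v=-\E\ip v{M_T}.
\end{equation}
For $v=\bar m(\theta)-\hm$, Cauchy--Schwarz and \eqref{eq:mom} yield
\begin{equation}\label{eq:vt}
\E\norm{\bar m(\theta)-\hm}^2\ge\frac{\omega^2e^{-s}}{T/d+1/s}.
\end{equation}

To prove (ii), let $\eta=0$, $U(\emptyset)=U(\I)=0$, and $U(S)=\frac12(1+g(\ip\theta{x_S}))$ otherwise, with answers in $\{0,1\}$. Then $\phi=W_0\bar m(\theta)$. Fix the coins of the algorithm, pad it to exactly $T$ evaluations, and let $\hm$ be the projection of $\hphi/W_0$ onto $\HH$. This is the sign model. Averaging \eqref{eq:vt} over the coins and letting $\omega\to1$ gives $T/d\ge a_N^2e^{-s}-1/s$. For any $a\ge1$, the choice $s=1/(a-\frac12)$ gives $e^{-s}\ge\frac{2-s}{2+s}=1-\frac1a$, and so
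\begin{equation}\label{eq:s}
a^2e^{-s}-\frac1s\ge(a-1)^2-\frac12 .
\end{equation}
This proves (ii).

For (iii), differentiate $\E[\hm\mid\theta]=\bar m(\theta)$ at $\theta=0$, where $\bar m(0)=0$, and take the trace. Differentiation is allowed because the likelihood ratios with respect to $\theta=0$ have uniformly bounded derivatives. With expectations at $\theta=0$,
\[
\omega d=\E\Big\langle\hm,\sum_t\xi_tx_t\Big\rangle\le a_N^{-1}\sqrt{Td}.
\]
Let $\omega\to1$. \qed

\subsection{Proof for Theorem \ref{thm:main}}

\paragraph{Upper bound.}
We first show that the squared error concentrates.

\begin{lemma}\label{lem:conc}
Fix $\eta\in(0,1/2)$ and $\gamma>0$. There is $c'>0$ such that, for all $T\ge d$ and $\lambda\in[0,1]$, the error $F=\norm{\hm-m_\eta}^2$ of Algorithm~\ref{alg} satisfies $\Pr[F>\E F+\gamma]\le3e^{-c'T}$.
\end{lemma}

\begin{proof}
Let $G=\frac1T\sum_tx_tx_t^\top$. A $T\times d$ matrix with independent, centered, isotropic sub-Gaussian rows has norm at most $\sqrt T+C(\sqrt d+z)$ with probability at least $1-2e^{-z^2}$, where $C$ depends only on the sub-Gaussian norm \citep[Theorem 4.6.1]{vershynin2018high}. By Lemma~\ref{lem:rep}, there is thus $C_0=C_0(\eta)$ with
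\begin{equation}\label{eq:G}
\Pr[\norm G>C_0u]\le2e^{-uT}\quad\text{for }u\ge1 .
\end{equation}
In particular $\E\norm G^3\le C$.

We have $\hm=(c_1I+c_2G)\bar Y$ with deterministic $|c_1|\le4$ and $|c_2|\le2$. Fix $t$, and delete sample $t$ by setting
\[
G'=G-\frac{x_tx_t^\top}T,\qquad Y'=\bar Y-\frac{Y_t}T,\qquad e'=(c_1I+c_2G')Y'-m,\qquad F_t=\norm{e'}^2 .
\]
Let $\Gamma_t=1+\norm{G'}$. Cauchy--Schwarz gives $\norm{Y'}\le\Gamma_t^{1/2}$, so $\norm{e'}\le5\Gamma_t^{3/2}$. The matrix $P=(c_1+c_2d/T)I+c_2G'$ has norm at most $6\Gamma_t$, and
\[
\hm-m=e'+\frac1T\big(f_tPx_t+c_2\ip{Y'}{x_t}x_t\big).
\]
Using $\norm{x_t}^2=d\le T$, we obtain
\[
T|F-F_t|\le2|\ip{Pe'}{x_t}|+4|\ip{Y'}{x_t}\ip{e'}{x_t}|+\big(6\Gamma_t+2|\ip{Y'}{x_t}|\big)^2 .
\]
The quantities $P,e',Y',\Gamma_t$ do not depend on sample $t$. By Lemma~\ref{lem:rep}(d), the $L^q$ norm of $\ip v{x_t}$ is at most $C\sqrt q\norm v$. So, with the other samples fixed, the $L^q$ norm of $F-F_t$ is at most $Cq\Gamma_t^3/T$ for all $q\ge1$.

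Let $\F_t$ be generated by the first $t$ samples, and let $\Delta_t=\E[F\mid\F_t]-\E[F\mid\F_{t-1}]$. Replacing $F$ by $F-F_t$ does not change $\Delta_t$. Minkowski's inequality therefore gives
\[
\E\big[|\Delta_t|^q\mid\F_{t-1}\big]^{1/q}\le\frac{Cq}T\,\E[\Gamma_t^3\mid\F_{t-1}].
\]
On the event $\Omega_t=\{\norm{\frac1T\sum_{j<t}x_jx_j^\top}\le C_0\}\in\F_{t-1}$, the last expectation is at most $\E(1+C_0+\norm G)^3\le C$. The martingale differences $\Delta_t'=\Delta_t\one_{\Omega_t}$ thus satisfy
\[
\E\big[e^{\nu\Delta_t'}\mid\F_{t-1}\big]\le e^{C\nu^2/T^2}\quad\text{for }|\nu|\le T/C .
\]
Taking $\nu$ to be a small multiple of $T$ gives $\Pr[\sum_t\Delta_t'>\gamma]\le e^{-c'T}$, where we may assume $c'\le1$. When $\norm G\le C_0$, every $\Omega_t$ holds and $\sum_t\Delta_t'=F-\E F$. Now apply \eqref{eq:G}.
\end{proof}

Suppose $\alpha>(a-1)^2+1$. Choose $b>a$ with $(b-1)^2+1<\alpha$. Then choose $\eta,\gamma>0$ so small that
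\[
\frac\pi2\sqrt{b^{-2}+\gamma}+\frac\pi2-\arcsin(1-2\eta)<\eps .
\]
Run Algorithm~\ref{alg} with this $\eta$, with $\lambda=1-1/b$ and with $T=\lfloor\alpha N\rfloor-2$. Conditioning on $x_2$ and using Lemma~\ref{lem:rep}(d) gives $\E|\rho|^3\le Cd^{3/2}$, so $\kappa\to1$. For large $N$, Lemmas~\ref{lem:mse} and~\ref{lem:conc} give $F\le b^{-2}+\gamma$ with probability at least $1-3e^{-c'T}$. By Lemma~\ref{lem:rep}, on this event and for large $N$,
\[
\norm{\hphi-\phi}\le W_\eta\sqrt F+(W_0-W_\eta)\le\eps .
\]
This proves (i).

\paragraph{Reduction to the sign model.}
For exact evaluations we build the noise into the utility. Fix $\eta>0$. Given $\theta$, draw independent signs $f(S)$ with means $g(\ip\theta{x_S})$ for all $S$ with $|S|\in K_\eta$. Set $U=(1+f)/2$ on these sets and $U=0$ on all others. Then $U$ is $\{0,1\}$-valued, and $\phi=W_\eta m_\eta$ by Lemma~\ref{lem:rep}.

Repeated queries and queries of other sizes have known answers. So, if $T\le\binom N{\lfloor N/2\rfloor}$, we may assume that a deterministic algorithm queries exactly $T$ distinct sets with sizes in $K_\eta$. Its answers follow the sign model. We take $\hm$ to be the projection of $\hphi/W_\eta$ onto $\HH$, so that $\norm{\hm-m_\eta}\le\norm{\hphi-\phi}/W_\eta$.

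\begin{lemma}\label{lem:red}
Let $\sigma^2=d\binom N{\lceil\eta N\rceil}^{-1}=e^{-N(\ent(\eta)+o(1))}$. For every $\theta$ and $\ell>0$,
\[
\Pr\big[\norm{m_\eta-\bar m(\theta)}>\sigma(1+\sqrt{2\ell})\bigm|\theta\big]\le e^{-\ell}.
\]
\end{lemma}

\begin{proof}
Given $\theta$, the vector $m_\eta=\sum_S\mu_\eta(S)f(S)x_S$ has mean $\bar m(\theta)$. Its total variance is at most $d\sum_S\mu_\eta(S)^2\le d\max_S\mu_\eta(S)\le\sigma^2$. Changing one sign $f(S)$ moves it by $2\sqrt d\,\mu_\eta(S)$. Apply the bounded differences inequality to $\norm{m_\eta-\bar m(\theta)}$.
\end{proof}

\paragraph{Lower bound.}
Inequality \eqref{eq:vt} controls only the mean squared error. To show that a small error is improbable, we apply \eqref{eq:ibp} to a vector field supported where the error is small.

Suppose $\alpha<(a-1)^2-\frac12$, and let $T=\lfloor\alpha N\rfloor$, $s=1/(a-\frac12)$ and $\tau=\sqrt{\alpha+1/s}$. By \eqref{eq:s}, $\tau/a<e^{-s/2}$. We can therefore fix $\eta>0$, $\omega<1$ and $r_1<r_2$ such that
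\begin{equation}\label{eq:radii}
\frac\eps{\arcsin(1-2\eta)}<r_1,\qquad r_2\tau<\omega e^{-s/2}.
\end{equation}
Use the model \eqref{eq:sine}, and write $\zeta=\bar m(\theta)-\hm$. We claim that $\Pr[\norm\zeta\le r_1]\to0$, uniformly over deterministic algorithms. Every estimate below has this uniformity.

\emph{Step 1: a bound on the damped score.}
The norm of $M_T$ need not concentrate, since the queries may be nearly parallel. We damp the heavily queried directions, using a quadratic potential of the kind found in the analysis of linear bandits \citep{dani2008stochastic}. Let $L=d^{3/2}$ and
\[
B_t=\Big(I+\frac1L\sum_{j\le t}x_jx_j^\top\Big)^{-1},\qquad
\Phi_t=M_t^\top B_tM_t,\qquad z_t=M_{t-1}^\top B_tx_t .
\]
Both $B_t$ and $z_t$ are determined by $\theta,y_1,\dots,y_{t-1}$. The Sherman--Morrison formula gives
\[
B_{t-1}=B_t+\frac{B_tx_tx_t^\top B_t}{L-x_t^\top B_tx_t}\succeq B_t+\frac{B_tx_tx_t^\top B_t}L .
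\]
Since $x_t^\top B_tx_t\le d$, it follows that
\[
\Phi_t\le\Phi_{t-1}+\big(2\xi_tz_t-z_t^2/L\big)+d\,\xi_t^2 .
\]
Put $\nu=(1-\omega)^2/(2L)$. By Hoeffding's lemma, $\exp(\nu\sum_{j\le t}(2\xi_jz_j-z_j^2/L))$ is a supermartingale. So the sum up to $T$ exceeds $d^{7/4}$ with probability at most $\exp(-\nu d^{7/4})=o(1)$. The variables $\xi_t^2$ are bounded and have conditional means at most $1$. By Azuma's inequality, $\sum_t\xi_t^2\le T+d^{3/4}$ with probability $1-o(1)$. Finally, $\Phi_0/d^2=\norm\theta^2/s^2\to1/s$ in probability.

Since $\norm{B_TM_T}^2\le\Phi_T$, these facts show that $(\norm{B_TM_T}/d-\tau)_+\to0$ in probability. This variable is bounded in $L^2$ by \eqref{eq:mom}, so
\begin{equation}\label{eq:score}
\E\big(\norm{B_TM_T}/d-\tau\big)_+\to0 .
\end{equation}

\emph{Step 2: damping barely changes the trace.}
We have $\norm J\le1$ and $0\preceq I-B_T\preceq\frac1L\sum_tx_tx_t^\top$. Hence $|\tr(B_TJ)-\tr J|\le Td/L=o(d)$. By \eqref{eq:mom}, the function $\theta\mapsto\tr J(\theta)/d$ has mean $\omega e^{-s/2}$ and gradient $-\bar m(\theta)$, of norm at most $1$. The Gaussian Poincar\'e inequality bounds its variance by $s/d$. Therefore
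\begin{equation}\label{eq:trace}
\E\big|\tr(B_TJ)/d-\omega e^{-s/2}\big|\to0 .
\end{equation}

\emph{Step 3: localization.}
Fix a smooth $\psi:\R\to[0,1]$ that equals $1$ on $(-\infty,r_1^2]$ and $0$ on $[r_2^2,\infty)$. Let $v=\psi(\norm\zeta^2)B_T\zeta$ and $q=\E\psi(\norm\zeta^2)$. The matrix $B_T$ is a function of $y$ alone, so
\[
\dive_\theta v=\psi(\norm\zeta^2)\tr(B_TJ)+2\psi'(\norm\zeta^2)\ip{J\zeta}{B_T\zeta}.
\]
The last term is at most $2r_2^2\sup|\psi'|$ in absolute value. By \eqref{eq:trace}, $d^{-1}\E\dive_\theta v=\omega e^{-s/2}q+o(1)$. By \eqref{eq:score},
\[
d^{-1}\big|\E\ip v{M_T}\big|\le r_2\,\E\big[\psi(\norm\zeta^2)\norm{B_TM_T}/d\big]\le r_2\tau q+o(1).
\]
Now \eqref{eq:ibp} gives $(\omega e^{-s/2}-r_2\tau)q\le o(1)$. By \eqref{eq:radii}, $q\to0$, which proves the claim.

Lemma~\ref{lem:red} shows that $\norm{m_\eta-\bar m(\theta)}\to0$ in probability, and $\eps/W_\eta$ tends to a limit below $r_1$. So every deterministic algorithm succeeds with probability $o(1)$ on the random utility. Averaging over the coins of a randomized algorithm, we find a fixed utility on which it succeeds with probability $o(1)$. This proves (ii). \qed

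\subsection{Proof for Theorem \ref{thm:conf}}

We use two published results.

\begin{lemma}[{\citealp[Theorem 1]{lugosi2019sub}}]\label{lem:LM}
For each $\delta\in(0,1)$ there is an estimator with the following property. Given $n$ i.i.d.\ vectors with covariance $\Sigma$, it is within $C_1\sqrt{(\tr\Sigma+\norm\Sigma\log(2/\delta))/n}$ of their mean with probability at least $1-\delta$. The constant $C_1$ is universal.
\end{lemma}

\begin{lemma}[{\citealp{caffarelli2000}; see \citealp[Theorem 1]{chewi2022entropic}}]\label{lem:caf}
Let $e^{-V}$ be a smooth probability density on $\R^d$ with finite second moment and $\nabla^2V\preceq I$. Some $1$-Lipschitz map pushes it forward to $\NN(0,I)$.
\end{lemma}

The definition of $\Lambda$ gives, for each $\gamma>0$,
\begin{equation}\label{eq:Lam}
\Lambda\ge d+2\log\frac1\delta,\qquad
\Psi((1+\gamma)\Lambda)\ge\log\frac1\delta+\frac d2\big(\gamma-\log(1+\gamma)\big).
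\end{equation}
Fix $\gamma\in(0,1)$. All statements below are for large $N$.

\paragraph{Upper bound.}
Fix $\eta\in(0,1/2)$, and let $\bar Y$ be the average of
\[
T=\Big\lceil\Big(\frac{1+\gamma}{1-\gamma}\Big)^2\frac{W_\eta^2\Lambda}{\eps^2}\Big\rceil
\]
samples $Y_t$ from $\mu_\eta$. In each unit direction, $Y_t-m_\eta$ is centered, has variance at most $1$, and has sub-Gaussian norm at most $C$. By Taylor's theorem there is $v_0=v_0(\eta,\gamma)>0$ such that
\[
\E e^{\ip v{Y_t-m_\eta}}\le1+\tfrac12\norm v^2+C\norm v^3\le e^{(1+\gamma)\norm v^2/2}\quad\text{for }\norm v\le v_0 .
\]
So $Z=\sqrt{T/(1+\gamma)}\,(\bar Y-m_\eta)$ satisfies $\E e^{\ip vZ}\le e^{\norm v^2/2}$ for $\norm v^2\le v_0^2T$.

We apply the method of mixtures \citep[see][]{delapena2009self}. Let $u=(1+\gamma)\Lambda$ and $X\sim\NN(0,(u/d-1)I)$, and define
\[
h(z)=\E\big[e^{\ip Xz-\norm X^2/2}\,\one\{\norm X^2\le4u\}\big].
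\]
Since $\eps\to0$, we have $4u\le v_0^2T$, and hence $\E h(Z)\le1$. By rotational symmetry and convexity, $h$ is a nondecreasing function of $\norm z$. For $\norm z^2=u$, completing the square gives
\[
h(z)=e^{\Psi(u)}\Pr[\norm{X'}^2\le4u],\qquad X'\sim\NN\big((1-d/u)z,\,(1-d/u)I\big).
\]
This probability is at least $1/2$, because $\E\norm{X'}^2\le2u$. By Markov's inequality and \eqref{eq:Lam}, $\Pr[\norm Z^2\ge u]\le2e^{-\Psi(u)}\le\delta/2$. Thus $W_\eta\norm{\bar Y-m_\eta}\le(1-\gamma)\eps$ with probability at least $1-\delta/2$.

It remains to handle the sizes in $K=K_0\setminus K_\eta$. If $p>0$, take $\eta<p$ and evaluate all subsets of these sizes. There are at most $2e^{N\ent(\eta)}=o(\Lambda/\eps^2)$ of them. Letting $\gamma\to0$ and $\eta\uparrow p$ gives the upper bound.

If $p=0$, apply Lemma~\ref{lem:LM} at level $\delta/2$ to $\lceil\gamma\Lambda/\eps^2\rceil$ samples of $f(S)x_S$ with $S\sim\mu_K$. Their covariance is at most $I$. By \eqref{eq:Lam}, this estimates $m_K$ to within $C_2\eps/\sqrt\gamma$, where $C_2$ is universal. By Lemma~\ref{lem:rep}(c), we can choose $\eta$ so small that $C_2W_K/\sqrt\gamma\le\gamma$ for large $N$. The total error is then at most $\eps$ with probability at least $1-\delta$. Letting $\gamma\to0$ gives the upper bound.

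\paragraph{Lower bound.}
Fix $\eta\in(p,1/2)$, and use the random utility of Lemma~\ref{lem:red} with $g=\tanh$. Since $g'(u)\ge1-u^2$, Lemma~\ref{lem:rep}(d) gives $J(\theta)\succeq(1-C\norm\theta^2)I$. Fix $r>0$ such that $J(\theta)\succeq(1-\gamma)I$ for $\norm\theta\le r$, and take $\theta\sim\NN(0,\frac{r^2}{2\Lambda}I)$. By the Chernoff bound and \eqref{eq:Lam},
\[
\Pr[\norm\theta>r]=\Pr[\chi^2_d>2\Lambda]\le e^{-\Psi(2\Lambda)}\le\delta/4 .
\]
Since $\ent(\eta)>\ent(p)$, we have $\sigma^2\Lambda=o(\eps^2)$. Lemma~\ref{lem:red} with $\ell=\log(4/\delta)=O(\Lambda)$ then gives $\norm{m_\eta-\bar m(\theta)}\le\gamma\eps/W_\eta$ with probability at least $1-\delta/4$.

Consider an $(\eps,\delta)$-approximation with $T$ evaluations. We may assume $T\le3\Lambda/\eps^2$, so the reduction to the sign model applies. For some fixed choice of its coins, $\theta$ lies with probability at least $1-3\delta/2$ in the set
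\[
E_y=\big\{\theta:\ \norm\theta\le r,\ \norm{\bar m(\theta)-\hm(y)}\le(1+\gamma)\eps/W_\eta\big\}.
\]
On the ball of radius $r$, the map $\bar m$ is injective and has Jacobian determinant at least $(1-\gamma)^d$. So the volume of $E_y$ is at most that of a ball of radius
\[
r_*=\frac{(1+\gamma)\eps}{(1-\gamma)W_\eta}.
\]

Given $y$, the negative logarithm of the posterior density of $\theta$ is, up to a constant,
\[
\frac{\Lambda\norm\theta^2}{r^2}+\sum_t\big(\log\cosh\ip\theta{x_t}-y_t\ip\theta{x_t}\big).
\]
Its Hessian is at most $H_y=(2\Lambda/r^2)I+\sum_tx_tx_t^\top$. However the queries were chosen, $\tr H_y=d\,T'$ with $T'=T+2\Lambda/r^2$, and so $\det H_y\le(T')^d$.

Apply Lemma~\ref{lem:caf} to the posterior law of $H_y^{1/2}\theta$. A $1$-Lipschitz map does not increase volume. Hence $\Pr[\theta\in E_y\mid y]$ is at most the standard Gaussian measure of a set whose volume is at most that of a ball of radius $r_*\sqrt{T'}$. Among sets of given volume, the centered ball has the largest Gaussian measure. Averaging over $y$, we conclude that
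\begin{equation}\label{eq:chi}
\Pr[\chi^2_d>r_*^2T']\le3\delta/2 .
\end{equation}

We next check that $\Pr[\chi_d^2>(1-\gamma)^2\Lambda]>3\delta/2$. Put $u=(1-\gamma)\Lambda$. If $u\le d$, this probability is at least $\Pr[\chi^2_d>(1-\gamma)d]$, which tends to $1$, while $3\delta/2\le3/4$. If $u>d$, let $p_d$ be the density of $\chi^2_d$. We have $p_d(t)\ge p_d(u)e^{-(t-u)/2}$ for $t\ge u$, and $d\,p_d(d)\to\infty$ by Stirling's formula. Hence
\[
\Pr[\chi^2_d>u]\ge2p_d(u)=\frac{2d\,p_d(d)}u\,e^{-\Psi(u)}\ge\frac{e^{-\Psi(u)}}\Lambda .
\]
Also $\Psi(\Lambda)-\Psi(u)=\int_u^\Lambda\frac{t-d}{2t}\,dt\ge\gamma^2\Lambda/4$. So $\Pr[\chi^2_d>u]\ge\delta e^{\gamma^2\Lambda/4}/\Lambda>3\delta/2$, as required.

Comparing with \eqref{eq:chi} gives $r_*^2T'\ge(1-\gamma)^2\Lambda$, that is,
\[
T\ge\frac{(1-\gamma)^4}{(1+\gamma)^2}\cdot\frac{W_\eta^2\Lambda}{\eps^2}-\frac{2\Lambda}{r^2}.
\]
The last term is $o(\Lambda/\eps^2)$. Let $N\to\infty$, and then $\gamma\to0$ and $\eta\downarrow p$. Lemma~\ref{lem:rep}(c) completes the proof. \qed

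\end{document}
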